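\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\DT}{\mathrm{D}_{\mathrm{Tsa},\alpha}(\rho\,\|\,\sigma)}
\newcommand{\Aff}{\mathrm{A}_{\alpha}(\rho,\sigma)}
\newcommand{\Read}{\mathsf{Read}}
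\newcommand{\Draw}{\mathsf{Draw}}

\title{On Estimating the Quantum Tsallis Relative Entropy\\ by Sampling Pairs of Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Gao, and Wang proved that, for constant $\alpha\in(0,1)$, the $\alpha$-Tsallis relative entropy of two quantum states can be estimated to additive error $\eps$ with $\operatorname{poly}(r,1/\eps)$ samples or queries, under any of four conditions that bound their ranks by $r$.
We give a short and self-contained proof of their theorem.
The estimator samples one approximate eigenvalue of each state and averages a bounded function of the pair.
It uses no polynomial approximation, singular value transformation, or density matrix exponentiation, and one error analysis covers both access models and all four conditions.
The proof also improves every bound in the theorem: if either state has rank at most $r$, then $O(r/\eps^{1+1/\gamma})$ queries or $O(r^2/\eps^{3+2/\gamma})$ samples suffice, where $\gamma=\min\{\alpha,1-\alpha\}$.
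\end{abstract}

\tableofcontents

\section{Introduction}

A basic task in quantum property testing is to find out how far apart two unknown states are without learning them.
For states of low rank, estimators whose cost does not depend on the dimension are known for the fidelity \cite{GP22}, the trace distance \cite{WZ24,Pat26}, and the divergences with $p$-power means \cite{BGW26}.

This paper concerns the quantum $\alpha$-Tsallis relative entropy \cite{Abe03},
\[
  \DT=\frac{1-\Aff}{1-\alpha},\qquad \Aff=\tr\bigl(\rho^{\alpha}\sigma^{1-\alpha}\bigr),\qquad 0<\alpha<1 .
\]
The quantity $\Aff$ is called the affinity.
At $\alpha=1/2$, the relative entropy is twice the squared quantum Hellinger distance.

The main theorem of Bao, Gao, and Wang \cite[Theorem 1.1]{BGW25} bounds the query and sample complexities of estimating $\DT$ under four rank conditions; Table~\ref{tab:cmp} lists the bounds.
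Their proof approximates a negative and a positive power function by polynomials, implements the polynomials by quantum singular value transformation \cite{GSLW19}, and passes from queries to samples with an extension of the samplizer \cite{WZ25}.
Each combination of access model and rank condition has its own error analysis.
We prove the theorem with a single Monte Carlo estimator, built from swaps and textbook phase estimation.

\begin{table}[!htp]
\centering
\caption{Upper bounds, up to constant factors, for estimating $\DT$ to additive error $\eps$.
Here $\beta=1-\alpha$, $\gamma=\min\{\alpha,\beta\}$, $\Gamma=\max\{\alpha,\beta\}$, $\kappa=1/\alpha+1/\beta$, and $L=\max\{1,\log(r/\eps)\}$.
At $\alpha=1/2$, the first row has an extra factor $L$ for queries and $L^2$ for samples.}
\label{tab:cmp}
\medskip
\small
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{llcc}
\toprule
 & $r$ & Query complexity & Sample complexity\\
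\midrule
\cite{BGW25} & $\max\{\rank\rho,\rank\sigma\}$
 & $\dfrac{r^{1+\gamma}}{\eps^{\kappa}}$
 & $\dfrac{r^{2+3\gamma}L^2}{\eps^{2\kappa+1/\Gamma}}$\\
\cite{BGW25} & $\rank\rho$
 & $\dfrac{r^{2/\alpha-1}L}{\eps^{2/\alpha}}+\dfrac{r^{1/\alpha}}{\eps^{\kappa}}$
 & $\dfrac{r^{5/\alpha-3}L^4}{\eps^{5/\alpha}}+\dfrac{r^{3/\alpha-1}L^2}{\eps^{2\kappa+1/\alpha}}$\\
\cite{BGW25} & $\rank\sigma$
 & $\dfrac{r^{2-\alpha}L}{\eps^{2/\alpha}}+\dfrac{r^{\beta+1/\beta}}{\eps^{\kappa}}$
 & $\dfrac{r^{5-3\alpha}L^4}{\eps^{5/\alpha}}+\dfrac{r^{3\beta+2/\beta}L^2}{\eps^{2\kappa+1/\alpha}}$\\
\cite{BGW25} & $\min\{\rank\rho,\rank\sigma\}$
 & $\dfrac{r^{\kappa+1/\Gamma-1}}{\eps^{\kappa+1/\Gamma}}$
 & $\dfrac{r^{2\kappa+3/\Gamma-3}L^2}{\eps^{2\kappa+3/\Gamma}}$\\
\midrule
Theorem~\ref{thm:main} & any of the four
 & $\dfrac{r}{\eps^{1+1/\gamma}}$
 & $\dfrac{r^{2}}{\eps^{3+2/\gamma}}$\\
\bottomrule
\end{tabular}
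\end{table}

\subsection{Main results}

\begin{theorem}[Estimating the quantum Tsallis relative entropy]\label{thm:main}
Fix $\alpha\in(0,1)$ and let $\gamma=\min\{\alpha,1-\alpha\}$.
Suppose that we are given $\eps\in(0,1)$ and $r\ge\min\{\rank\rho,\rank\sigma\}$, where $\rho$ and $\sigma$ are unknown states.
Then $\DT$ can be estimated to additive error $\eps$, with probability at least $2/3$, from either
\begin{enumerate}
\item $O(r/\eps^{1+1/\gamma})$ queries to the state-preparation circuits of $\rho$ and $\sigma$, or
\item $O(r^2/\eps^{3+2/\gamma})$ samples of $\rho$ and $\sigma$.
\end{enumerate}
\end{theorem}

The algorithms are not told which state has low rank.
A comparison of exponents, made in Section~\ref{sec:ranks}, gives the whole of the earlier theorem.

\begin{corollary}[{\cite[Theorem 1.1]{BGW25}}]\label{cor:bgw}
For every constant $\alpha\in(0,1)$, all the bounds in the first four rows of Table~\ref{tab:cmp} hold.
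\end{corollary}

For the squared Hellinger distance, Theorem~\ref{thm:main} gives $O(r/\eps^3)$ queries and $O(r^2/\eps^7)$ samples.
The bounds of \cite{BGW25} are $\widetilde O(r^{1.5}/\eps^4)$ and $\widetilde O(r^{3.5}/\eps^{10})$ when $r$ is the larger rank, and $O(r^5/\eps^6)$ and $\widetilde O(r^{11}/\eps^{14})$ when it is the smaller.

\subsection{Techniques}

Let $p_i$ and $q_j$ be the eigenvalues of $\rho$ and $\sigma$, and let $c_{ij}$ be the squared overlap of the corresponding eigenvectors.
Then
\[
  \frac12\Aff=\sum_{i,j}\frac{c_{ij}(p_i+q_j)}{2}\cdot\frac{p_i^{\alpha}q_j^{1-\alpha}}{p_i+q_j}.
\]
The second factor is a score in $[0,1]$.
The first is the probability of $(i,j)$ in the following experiment: pick one of the two states at random, measure it in its own eigenbasis, and then measure it in the eigenbasis of the other.

Suppose that these measurements report $p_i$ and $q_j$ only to accuracy $\delta$.
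The score then changes by $O\bigl((\delta/(p_i+q_j))^{\gamma}\bigr)$.
After Jensen's inequality, the denominator cancels the factor $p_i+q_j$ in the probability.
What remains is the sum of $c_{ij}$ over the support of the low-rank state, which is its rank.
Hence $\delta\approx\eps^{1/\gamma}/r$ is enough, provided that a zero eigenvalue is usually reported as exactly zero.

To read an eigenvalue, observe that $p_i$ is the expectation of the swap between the $i$-th eigenvector and a copy of $\rho$.
With queries, we estimate this expectation by amplitude estimation.
With samples, we measure the average of many swaps.
Both procedures need only one copy of the eigenvector.

\subsection{Related work}

The design of the estimator comes from Bravyi, Harrow, and Hassidim \cite{BHH11}.
They estimate the total variation distance of two classical distributions by sampling a point from the equal mixture, estimating its two probabilities, and averaging a bounded ratio.
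Montanaro \cite{Mon15} sped up this average with a second layer of amplitude estimation, as we do.
We apply their scheme to $(c_{ij}p_i)$ and $(c_{ij}q_j)$, the distributions introduced by Nussbaum and Szko{\l}a \cite{NS09}.
What is added here is a way to sample these distributions, with noisy eigenvalues as labels, for unknown noncommuting states, together with a bias bound in terms of the smaller rank.

The measurements are also built from known parts, starting with the swap test \cite{BCWdW01}.
Sampling the eigenvalues of a state is the idea of quantum principal component analysis \cite{LMR14}, and was applied to fidelity estimation in \cite{GP22}.
Lemma~\ref{lem:ae} is amplitude estimation \cite{BHMT02} in the operator form familiar from qubitization \cite{LC19,PKS+18}; we include a proof.
The sum of swaps in Section~\ref{sec:sample} is a Jucys--Murphy element \cite{Juc74}.
Averages of swaps were analyzed through their variance in \cite{BOW19}, and Jucys--Murphy elements are measured for state identity testing in \cite{HT26}.
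A different, variational, approach to estimating $\Aff$ appears in \cite{LF25}.

\subsection{Discussion}

We close the introduction with two comments on scope.
\begin{itemize}
\item Like the theorem it reproves, Theorem~\ref{thm:main} counts queries and samples.
The lower bounds and the completeness results of \cite{BGW25} are separate statements, which we do not revisit.
\item We read all eigenvalues to the same accuracy and do not claim that the exponents of $\eps$ are optimal.
It would be interesting to know how much is gained by treating different spectral scales separately, as \cite{Pat26} does for the trace distance.
\end{itemize}

\section{Preliminaries}

This section fixes the notation and the model, and proves the two tools that we use.

\subsection{Notations}

Throughout, $\alpha\in(0,1)$ is a constant and $\gamma=\min\{\alpha,1-\alpha\}\le1/2$.
The states act on a finite-dimensional space $\calH$.
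We fix orthonormal eigenbases of the whole space and write
\[
  \rho=\sum_i p_i\proj{u_i},\qquad \sigma=\sum_j q_j\proj{v_j},\qquad c_{ij}=|\langle u_i|v_j\rangle|^2 .
\]
Each row and each column of $(c_{ij})$ sums to $1$, and $\Aff=\sum_{i,j}c_{ij}p_i^\alpha q_j^{1-\alpha}$.
A POVM is a finite family $\{E_x\}$ of positive semidefinite operators with sum $I$.
On a state $\tau$, it gives the outcome $x$ with probability $\tr(E_x\tau)$.

\subsection{A useful scalar inequality}

For $x,y\ge0$, define the \emph{score}
\[
  f(x,y)=\frac{x^\alpha y^{1-\alpha}}{x+y}\in[0,1],\qquad f(0,0)=0 .
\]

\begin{lemma}[Stability of the score]\label{lem:score}
If $x,y,p,q\ge0$ and $p+q>0$, then
\[
  |f(x,y)-f(p,q)|\le 2\,\frac{|x-p|^\gamma+|y-q|^\gamma}{(p+q)^\gamma}.
\]
\end{lemma}

\begin{proof}
Put $s=p/(p+q)$ and $t=x/(x+y)$, with $t=0$ if $x=y=0$.
Then $f(p,q)=s^\alpha(1-s)^{1-\alpha}$ and $f(x,y)=t^\alpha(1-t)^{1-\alpha}$.
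Changing one factor at a time, and using $|s^a-t^a|\le|s-t|^a$ for $0<a<1$, we get
\[
  |f(x,y)-f(p,q)|\le|s-t|^\alpha+|s-t|^{1-\alpha}\le2|s-t|^\gamma .
\]
Since $(1-t)x=ty$, we also have
\[
  (p+q)|s-t|=|(1-t)(p-x)-t(q-y)|\le\max\{|x-p|,|y-q|\}. \qedhere
\]
\end{proof}

\subsection{Quantum computational model}

We use the same two models as \cite{BGW25}.

\medskip\noindent\textbf{Queries.}
A state-preparation circuit for $\rho$ is a unitary $\mathcal O_\rho$ on $\calH\otimes\calH'$ such that $\mathcal O_\rho\ket0$ purifies $\rho$ \cite{GL20}, and likewise for $\sigma$.
A query to a unitary is one use of it or of its inverse, possibly controlled.

\medskip\noindent\textbf{Samples.}
The algorithm receives independent copies of $\rho$ and $\sigma$ and may measure them jointly.

\subsection{Quantum amplitude estimation}

For $\calH=\mathbb C$, the next lemma is ordinary amplitude estimation.
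In general, it estimates the eigenvalue of an operator $H$ on an input register.

\begin{lemma}[Amplitude estimation in operator form, cf.\ \cite{BHMT02,LC19,PKS+18}]\label{lem:ae}
For every $\delta\in(0,1)$ there are functions $e_x\colon[-1,1]\to[0,1]$, indexed by finitely many $x\in[0,1]$ and summing to $1$, with the following properties.
\begin{enumerate}
\item $e_0(0)=1$, and $\sum_x e_x(p)\sqrt{|x-p|}\le\sqrt\delta$ for all $p\in[0,1]$.
\item Let $\calH,\calK$ be finite-dimensional, let $U$ be a unitary on $\calK$, and let $S$ be a known Hermitian unitary on $\calH\otimes\calK$.
Put $V=I\otimes U\ket0\colon\calH\to\calH\otimes\calK$ and $H=V^\dagger SV$.
Then the POVM $\{e_x(H)\}$ on $\calH$ can be performed with $O(1/\delta)$ queries to $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the least power of two with $M\ge18\pi/\delta$, and let $\theta_k=2\pi k/M$ for $0\le k<M$.
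Phase estimation of a unitary $W$ applies $W^\ell$, controlled on a uniform superposition of $0\le\ell<M$, and measures the control in the Fourier basis.
The outcome $k$ has Kraus operator $\frac1M\sum_\ell(e^{-\ii\theta_k}W)^\ell$.
On an eigenvector of eigenvalue $e^{\ii\theta}$, it therefore has probability $\Phi(\theta-\theta_k)$, where
\[
  \Phi(t)=\Bigl|\frac1M\sum_{\ell=0}^{M-1}e^{\ii\ell t}\Bigr|^2,
  \qquad\text{and}\qquad
  \Phi(t)\le\frac{\pi^2}{M^2t^2}\quad\text{for }0<|t|\le\pi .
\]
Report $x=|\cos\theta_k|$.
The probability of reporting $x$ is an even function of $\theta$, so we may call it $e_x(\cos\theta)$.
The POVM performed is then $\{e_x(C)\}$, where $C=(W+W^\dagger)/2$.

\emph{Property 1.}
The angle $\pi/2$ is one of the $\theta_k$ and $\Phi(0)=1$, so $e_0(0)=1$.
If $p=\cos\theta\ge0$, then $|x-p|$ is at most the distance from $\theta_k$ to $\theta$ on the circle.
For each integer $m\ge1$, this distance lies in $[2\pi m/M,\,2\pi(m+1)/M)$ for at most two values of $k$, each of probability at most $1/(4m^2)$.
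Thus
\[
  \sum_x e_x(p)\sqrt{|x-p|}
  \le\sqrt{\frac{2\pi}{M}}\Bigl(1+\sum_{m\ge1}\frac{\sqrt{m+1}}{2m^2}\Bigr)
  \le3\sqrt{\frac{2\pi}{M}}\le\sqrt\delta .
\]

\emph{Property 2.}
The reflection $R=2VV^\dagger-I$ costs two queries.
Apply $V$ to the input and run the procedure above with $W=RS$.
Since $RV=V$,
\[
  CV=\tfrac12(RS+SR)V=\tfrac12(R+I)SV=VH .
\]
Hence the POVM performed on the input is $V^\dagger e_x(C)V=e_x(H)$.
\end{proof}

\section{Upper Bounds}

We first give the estimator and bound its error.
We then implement it with queries and with samples.

\subsection{The estimator}

The estimator accesses each state through an approximate measurement of its eigenvalues.

\begin{definition}[Meter]\label{def:meter}
A \emph{$(\delta,\eta)$-meter} for $\rho$ is a POVM of the form $E_x=\sum_i a_i(x)\proj{u_i}$, with outcomes $x\ge0$, such that
\[
  \sum_x a_i(x)\sqrt{|x-p_i|}\le\sqrt\delta\quad\text{for all }i,
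  \qquad\text{and}\qquad
  a_i(0)\ge1-\eta\quad\text{whenever }p_i=0 .
\]
It has \emph{cost} $T$ if each of the following operations can be done with $T$ queries (or samples) and no other knowledge of $\rho$.
\begin{itemize}
\item $\Read_\rho$: perform the POVM on a given register, which may be destroyed.
\item $\Draw_\rho$: produce an outcome $x$ and a register, in the joint state $\sum_x\proj{x}\otimes E_x\rho$.
\end{itemize}
\end{definition}

Thus $\Draw_\rho$ returns $\ket{u_i}$ with probability $p_i$, labelled by a noisy value of $p_i$.
We write a meter for $\sigma$ as $F_y=\sum_j b_j(y)\proj{v_j}$.

\begin{algorithm}[H]
\caption{Sampling a score}\label{alg:score}
\begin{algorithmic}[1]
\Require $(\delta,\eta)$-meters for $\rho$ and $\sigma$.
\State Toss a fair coin.
\State On heads, get $x$ and a register from $\Draw_\rho$, and get $y$ by applying $\Read_\sigma$ to the register.
\State On tails, get $y$ and a register from $\Draw_\sigma$, and get $x$ by applying $\Read_\rho$ to the register.
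\State \Return $f(x,y)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Bias]\label{prop:bias}
If $r\ge\min\{\rank\rho,\rank\sigma\}$, then the mean output $\mu$ of Algorithm~\ref{alg:score} satisfies
\[
  \bigl|\mu-\tfrac12\Aff\bigr|\le\eta+4(r\delta)^\gamma .
\]
\end{proposition}

\begin{proof}
The statement is unchanged when $(\rho,\alpha)$ and $(\sigma,1-\alpha)$ are exchanged, so assume that $\rank\rho\le r$.
The pair $(x,y)$ occurs with probability
\[
  \tfrac12\tr(F_yE_x\rho)+\tfrac12\tr(E_xF_y\sigma)=\sum_{i,j}w_{ij}\,a_i(x)\,b_j(y),
  \qquad w_{ij}=\tfrac12c_{ij}(p_i+q_j).
\]
We may therefore generate it by choosing $(i,j)$ from the distribution $w$, then $x$ from $a_i$ and $y$ from $b_j$.
With this coupling, $\mu=\E f(x,y)$ and $\frac12\Aff=\E f(p_i,q_j)$.

Let $Y=1/(p_i+q_j)$ if $p_i>0$, and let $Y=0$ otherwise.
We claim that
\begin{equation}\label{eq:cond}
  \E\bigl[\,|f(x,y)-f(p_i,q_j)|\bigm| i,j\,\bigr]\le\eta+4(\delta Y)^\gamma .
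\end{equation}
If $p_i=0$, then with probability at least $1-\eta$ we have $x=0$ and both scores vanish; otherwise they differ by at most $1$.
If $p_i>0$, we use Lemma~\ref{lem:score}: the conditional means of $|x-p_i|^\gamma$ and $|y-q_j|^\gamma$ are at most $\delta^\gamma$, by Definition~\ref{def:meter} and Jensen's inequality, since $2\gamma\le1$.
This proves \eqref{eq:cond}.

Finally,
\[
  \E Y=\frac12\sum_{i:\,p_i>0}\sum_j c_{ij}=\frac12\rank\rho\le r,
\]
so $\E[Y^\gamma]\le r^\gamma$ by Jensen's inequality.
Averaging \eqref{eq:cond} over $(i,j)$ completes the proof.
\end{proof}

From now on, set
\begin{equation}\label{eq:param}
  \eta=\frac{(1-\alpha)\eps}{12},\qquad \delta=\frac{\eta^{1/\gamma}}{r}.
\end{equation}
The bias is then at most $5\eta$, and so
\begin{equation}\label{eq:goal}
  |z-\mu|\le\eta\quad\Longrightarrow\quad
  \Bigl|\frac{1-2z}{1-\alpha}-\DT\Bigr|\le\frac{12\eta}{1-\alpha}=\eps .
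\end{equation}
In each model, it remains to build the meters and to find such a $z$.

\subsection{Query complexity upper bound}\label{sec:query}

\begin{proposition}[A meter from queries]\label{prop:query}
Every state $\rho$ has a $(\delta,0)$-meter that costs $O(1/\delta)$ queries.
\end{proposition}

\begin{proof}
Write $\ket\phi=\mathcal O_\rho\ket0=\sum_{i:\,p_i>0}\sqrt{p_i}\,\ket{u_i}\ket{u_i'}$, where the $\ket{u_i'}\in\calH'$ are orthonormal.
Apply Lemma~\ref{lem:ae} with $U=\mathcal O_\rho$, taking $S$ to swap the input register with the first register of $\ket\phi$.
Then $H=\rho$, because $\langle v|H|v\rangle=\tr(S(\proj v\otimes\rho))=\langle v|\rho|v\rangle$ for every $\ket v$.
So $E_x=e_x(\rho)$ is a $(\delta,0)$-meter, and the lemma implements $\Read_\rho$.

Swapping with the second register of $\ket\phi$ instead performs $\{e_x(\rho')\}$ on an input in $\calH'$, where $\rho'=\sum_{i:\,p_i>0} p_i\proj{u_i'}$.
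For $\Draw_\rho$, prepare another copy of $\ket\phi$ and perform this POVM on its second register.
The outcome $x$ leaves its first register in the unnormalized state $\sum_i p_i\,e_x(p_i)\proj{u_i}=E_x\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Run Algorithm~\ref{alg:score} with these meters, keeping the coin in superposition and deferring all measurements.
Rotate an extra qubit, controlled on $(x,y)$, so that it reads $0$ with probability $(1+f(x,y))/2$.
This is a unitary $U$ that makes $O(1/\delta)$ queries, and the Pauli operator $Z$ on the extra qubit has expectation $\mu\in[0,1]$ in the state $U\ket0$.

Apply Lemma~\ref{lem:ae} to this $U$, with $\calH=\mathbb C$, $S=Z$, and $\eta/9$ in place of $\delta$.
With $O(1/\eta)$ queries to $U$, it returns $z$ such that $\E\sqrt{|z-\mu|}\le\sqrt\eta/3$.
By Markov's inequality, $|z-\mu|\le\eta$ with probability at least $2/3$, and then \eqref{eq:goal} applies.
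By \eqref{eq:param}, the total number of queries is $O(1/(\eta\delta))=O(r/\eps^{1+1/\gamma})$.
\end{proof}

\subsection{Sample complexity upper bound}\label{sec:sample}

\begin{proposition}[A meter from samples]\label{prop:sample}
Every state $\rho$ has a $(\delta,\eta)$-meter that costs $O(1/(\eta\delta^2))$ samples.
\end{proposition}

\begin{proof}
Let $n=\lceil4/(\eta\delta^2)\rceil$.
For $\Read_\rho$, place the input in register $0$ and copies of $\rho$ in registers $1,\dots,n$.
Measure the observable
\[
  X=\frac1n\sum_{k=1}^nS_k,\qquad\text{where $S_k$ swaps registers $0$ and $k$.}
\]
On the outcome $\lambda$, report $x=\lambda$ if $\lambda>\delta/2$, and $x=0$ otherwise.
If $P_x$ is the spectral projector of $X$ for the report $x$, then the POVM performed on the input is
\[
  E_x=\tr_{1,\dots,n}\bigl(P_x(I\otimes\rho^{\otimes n})\bigr).
\]

\emph{Symmetry.}
For every operator $G$ on $\calH$, the operator $G^{\otimes(n+1)}$ commutes with all swaps, and hence with $P_x$.
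If $G$ is a unitary that is diagonal in the basis $\{\ket{u_i}\}$, then $G^{\otimes(n+1)}$ also commutes with $I\otimes\rho^{\otimes n}$, so $GE_xG^\dagger=E_x$.
Thus $E_x$ is diagonal in this basis.
For $\Draw_\rho$, measure $\{P_x\}$ on $\rho^{\otimes(n+1)}$ and keep register $0$.
Taking $G=\rho$ shows that the outcome $x$ leaves it in the unnormalized state
\[
  \tr_{1,\dots,n}\bigl(P_x\,\rho^{\otimes(n+1)}P_x\bigr)=\tr_{1,\dots,n}\bigl(P_x\,\rho^{\otimes(n+1)}\bigr)=E_x\rho .
\]

\emph{Accuracy.}
In the state $\proj{u_i}\otimes\rho^{\otimes n}$, the swap $S_k$ has expectation $\langle u_i|\rho|u_i\rangle=p_i$.
For $k\ne\ell$, the $3$-cycle $S_kS_\ell$ has expectation $\langle u_i|\rho^2|u_i\rangle=p_i^2$.
As $S_k^2=I$, the outcome $\lambda$ has mean $p_i$ and variance $(1-p_i^2)/n\le\eta\delta^2/4$.
Since $p_i\ge0$, the rounding rule gives $|x-p_i|\le|\lambda-p_i|+\delta/2$.
Therefore $\E|x-p_i|\le\delta$, and so $\E\sqrt{|x-p_i|}\le\sqrt\delta$.
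If $p_i=0$, then Chebyshev's inequality shows that $x\neq0$ with probability at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $z$ be the average of $\lceil1/\eta^2\rceil$ independent runs of Algorithm~\ref{alg:score} with these meters.
Each output lies in $[0,1]$, so it has variance at most $1/4$.
By Chebyshev's inequality, $|z-\mu|\le\eta$ with probability at least $3/4$, and then \eqref{eq:goal} applies.
By \eqref{eq:param}, the total number of samples is $O(1/(\eta^3\delta^2))=O(r^2/\eps^{3+2/\gamma})$.
\end{proof}

\subsection{The four rank conditions}\label{sec:ranks}

\begin{proof}[Proof of Corollary~\ref{cor:bgw}]
Each of the four conditions implies $r\ge\min\{\rank\rho,\rank\sigma\}$, so Theorem~\ref{thm:main} applies.
Note that $\kappa=1/\gamma+1/\Gamma>1+1/\gamma$ and $\kappa\ge4$.
In the first four rows of Table~\ref{tab:cmp}, the last summand of every query bound is at least
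\[
  r/\eps^{\kappa}\ \ge\ r/\eps^{1+1/\gamma},
\]
and the last summand of every sample bound is at least
\[
  r^2/\eps^{2\kappa+1}\ \ge\ r^2/\eps^{3+2/\gamma}. \qedhere
\]
\end{proof}

\end{document}
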